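# A short proof of the minimaxity of linear estimators in regression with ellipsoidal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=X\beta+\epsilon$ with $\beta$ restricted to an ellipsoid, a weighted squared error loss, and an error distribution about which only the mean $0$ and the covariance matrix $\sigma^2I_n$ are known. Wilczyński (2007) proved that the minimax linear estimator is minimax among all estimators, provided that $X'X$ and the matrices defining the loss and the constraint have common eigenvectors. We give a short, self-contained proof of this theorem which uses no Bayes estimators. It rests on one observation: the error can confine $Y$ to the vertices of a box, and there every sign-equivariant estimator is linear. The same observation removes the eigenvector assumption when there are two regression coefficients.

*Keywords:* Linear regression; Minimax estimator; Invariance

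## 1. Introduction

Let the observed vector $Y\in R^n$ follow the model

$$Y=X\beta+\epsilon, \tag{1}$$

where $X$ is a known $n\times p$ matrix of rank $p$. The law $P$ of the error is an unknown member of

$$\mathscr P=\{P:\ E_P\,\epsilon=0,\ \operatorname{Cov}_P(\epsilon)=\sigma^2I_n\},$$

with $\sigma>0$ given. Fix a positive definite matrix $A$, a non-negative definite matrix $B$, both of order $p$, and a number $\rho>0$. The parameter space and the loss are

$$\Theta=\{\beta\in R^p:\ \beta'B\beta\le\rho\},\qquad L(\widehat\beta,\beta)=(\widehat\beta-\beta)'A(\widehat\beta-\beta). \tag{2}$$

We write $\mathscr D$ for the class of Borel maps $\delta:R^n\to R^p$. The risk and the maximum risk of $\delta\in\mathscr D$ are

$$R(\delta,\beta,P)=E_PL(\delta(Y),\beta),\qquad M(\delta)=\sup_{\beta\in\Theta,\ P\in\mathscr P}R(\delta,\beta,P).$$

An estimator is *minimax* if it minimizes $M$ over $\mathscr D$. It is *minimax linear* if it minimizes $M$ among the rules $\delta(y)=Cy$.

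The linear problem originates with Kuks and Olman (1971, 1972), and its general theory was developed by Pilz (1986) and Gaffke and Heiligers (1989), among others. Blaker (2000) gave a unified explicit solution under the following assumption.

**Condition 1.** Some orthonormal basis of $R^p$ consists of common eigenvectors of $X'X$, $A$ and $B$.

Wilczyński (2007, Theorem 2) showed that under Condition 1 this solution is minimax in all of $\mathscr D$. His proof, the only one we know, takes the upper bound from Blaker's theorem. For the lower bound it constructs a sequence of priors on parameters and error laws, finds the Bayes rules from the posterior distributions, and evaluates the limit of their Bayes risks. Coordinates with zero mean and coordinates left unconstrained by $B$ are treated separately.

In Section 2 we replace this construction by a direct reduction to linear rules. Averaging an estimator over sign changes does not increase its maximum risk. For a given $\beta$, we then choose the error so that, in canonical coordinates, every $|Y_i|$ is constant. The averaged estimator sees only signs, and equivariance forces it to be linear. What remains is to minimize a quadratic in one variable. All coordinates are treated alike, and Blaker's theorem is obtained as a by-product. In Section 3 we apply the same idea to $p=2$ without Condition 1.

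Several ingredients are borrowed. The canonical form is that of Blaker (2000) and Wilczyński (2007). Averaging over a finite group is classical (Ferguson, 1967, Chapter 4), and it does the job of Wilczyński's sign-symmetric priors. The calculation with linear risks is the familiar one of Pinsker (1980); see also Donoho et al. (1990). Two-point laws occur in nonparametric minimax problems already in Hodges and Lehmann (1950), and their use in the present problem is due to Wilczyński. His law puts an observation with mean $\mu\ne0$ on the points $0$ and $(\sigma^2+\mu^2)/\mu$. There an equivariant rule can depend on the pattern of zeros and need not be linear. The new step is to use the points $\pm\sqrt{\sigma^2+\mu^2}$ instead, so that the whole support of $Y$ is a single orbit of the group.

## 2. Main result

Condition 1 is in force throughout this section. For a symmetric matrix $H$, let $H_+$ have the same eigenvectors as $H$, with each eigenvalue $\lambda$ replaced by $\lambda_+=\max(\lambda,0)$. If $B\ne0$, let $h>0$ solve

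$$\sigma^2\operatorname{tr}\{(X'X)^{-1}(h^{-1}A^{1/2}B^{1/2}-B)_+\}=\rho. \tag{3}$$

A solution exists because the left side is continuous in $h$, tends to infinity as $h\downarrow0$, and vanishes for large $h$. If $B=0$, put $h=0$. Define

$$\widehat\beta_{\rm ML}(Y)=(I_p-hB^{1/2}A^{-1/2})_+(X'X)^{-1}X'Y, \tag{4}$$

$$R^*=\sigma^2\operatorname{tr}\{(X'X)^{-1}(A-hA^{1/2}B^{1/2})_+\}. \tag{5}$$

We first choose coordinates. Let $v_1,\dots,v_p$ be the basis in Condition 1, and let $d_i^2$, $a_i$, $b_i$ be the corresponding eigenvalues of $X'X$, $A$, $B$, with $d_i>0$. The vectors $u_i=Xv_i/d_i$ are orthonormal, and we extend them to an orthonormal basis of $R^n$. Express $\beta$ and its estimates in the basis $(v_i)$, and $Y$ and $\epsilon$ in the basis $(u_i)$. These orthogonal changes preserve $\mathscr D$, $\mathscr P$ and the form of (3)–(5). We may therefore assume that $A=\operatorname{diag}(a_i)$, $B=\operatorname{diag}(b_i)$ and

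$$Y_i=\mu_i+\epsilon_i,\qquad \mu_i=d_i\beta_i\ \ (i\le p),\qquad \mu_i=0\ \ (i>p).$$

Put $w_i=\sigma^2a_i/d_i^2$. For $x\in R^p$, the linear rule with coordinates $x_iY_i/d_i$ has the same risk under every $P\in\mathscr P$, namely

$$F(x,\beta)=\sum_{i=1}^p\big[w_ix_i^2+a_i\beta_i^2(1-x_i)^2\big]. \tag{6}$$

The next lemma is the only place where nonlinear estimators need to be examined.

**Lemma 1.** *Assume Condition 1. For every $\delta\in\mathscr D$ and every $\beta\in\Theta$ there is an $x\in R^p$ with $F(x,\beta)\le M(\delta)$.*

**Proof.** A sign vector $s\in\{-1,1\}^n$ acts on $R^n$ by coordinatewise multiplication, and on $R^p$ through its first $p$ entries. This action preserves $\Theta$, $\mathscr P$ and the loss, and $sY=X(s\beta)+s\epsilon$. Hence each rule $y\mapsto s\,\delta(sy)$ has maximum risk $M(\delta)$. Since the loss is convex, the average $\bar\delta$ of these $2^n$ rules satisfies

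$$M(\bar\delta)\le M(\delta),\qquad \bar\delta(sy)=s\,\bar\delta(y)\quad\text{for all } s,y. \tag{7}$$

Put $r_i=\sqrt{\sigma^2+\mu_i^2}$, and let $Y_1,\dots,Y_n$ be independent with

$$\Pr(Y_i=\pm r_i)=\tfrac12\,(1\pm\mu_i/r_i). \tag{8}$$

Then $Y_i$ has mean $\mu_i$ and variance $r_i^2-\mu_i^2=\sigma^2$, so the law $P$ of $Y-X\beta$ belongs to $\mathscr P$. Every possible value of $Y$ has the form $sr$, where $r=(r_1,\dots,r_n)'$. Thus (7) gives

$$\bar\delta_i(Y)=\frac{\bar\delta_i(r)}{r_i}\,Y_i,\qquad i=1,\dots,p.$$

With $x_i=d_i\bar\delta_i(r)/r_i$ we obtain $F(x,\beta)=R(\bar\delta,\beta,P)\le M(\delta)$. $\square$

We can now prove Wilczyński's theorem.

**Theorem 1** (Wilczyński, 2007). *In the problem (1)–(2), assume Condition 1. Then the estimator (4) is minimax in $\mathscr D$, and*

$$\inf_{\delta\in\mathscr D}M(\delta)=M(\widehat\beta_{\rm ML})=R^*.$$

*Being linear, it is also minimax linear.*

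**Proof.** Put $k_i=h\sqrt{b_i/a_i}$ and $c_i=(1-k_i)_+$. Then $h^2b_i=a_ik_i^2$ and $0\le1-c_i\le k_i$, and $c_i+k_i=1$ whenever $c_i>0$. The estimator (4) has coordinates $c_iY_i/d_i$, while (3) and (5) give

$$h^2\rho=\sum_{i=1}^pw_ic_ik_i,\qquad R^*=\sum_{i=1}^pw_ic_i. \tag{9}$$

These identities also hold when $B=0$. For every $\beta\in\Theta$, by (6) and (9),

$$F(c,\beta)\le\sum_{i=1}^pw_ic_i^2+h^2\beta'B\beta\le\sum_{i=1}^pw_ic_i(c_i+k_i)=R^*.$$

Hence $M(\widehat\beta_{\rm ML})\le R^*$.

For the lower bound, fix $\eta>0$ and choose $\beta$ with $a_i\beta_i^2=w_ic_i/(k_i+\eta)$. Then

$$h^2\beta'B\beta=\sum_{i=1}^pk_i^2a_i\beta_i^2\le\sum_{i=1}^pw_ic_ik_i=h^2\rho,$$

so $\beta\in\Theta$ (if $h=0$, then $\Theta=R^p$). For $w>0$ and $g\ge0$, the minimum of $wt^2+g(1-t)^2$ over $t\in R$ is $wg/(w+g)$. Lemma 1 therefore yields, for every $\delta\in\mathscr D$,

$$M(\delta)\ge\min_xF(x,\beta)=\sum_{i=1}^p\frac{w_ic_i}{c_i+k_i+\eta}=\frac{R^*}{1+\eta}.$$

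Letting $\eta\downarrow0$ gives $M(\delta)\ge R^*$. $\square$

## 3. Non-commuting matrices: the case $p=2$

Theorem 1 is now fully proved, and this section is a complement to it. Wilczyński (2007, Section 3) asked whether a minimax linear estimator can fail to be minimax when Condition 1 is dropped, and gave a family of examples in which it does not fail. The law (8) shows that failure is impossible when $p=2$. The reason is that every odd function on the four vertices of a rectangle centred at the origin is linear.

We use the following case of the minimax theorem of Sion (1958). Let $\mathscr C$ and $\mathscr S$ be non-empty convex sets in Euclidean spaces, with $\mathscr C$ compact. If $G$ is continuous on $\mathscr C\times\mathscr S$, convex in its first argument and concave in its second, then

$$\min_{\mathscr C}\sup_{\mathscr S}G=\sup_{\mathscr S}\min_{\mathscr C}G.$$

The passage from $\beta\beta'$ to general moment matrices, used below, is standard in the linear theory (Pilz, 1986; Gaffke and Heiligers, 1989).

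**Theorem 2.** *In the problem (1)–(2), let $p=2$; Condition 1 is not assumed. For every $\delta\in\mathscr D$ some linear estimator has maximum risk at most $M(\delta)$. Consequently, every minimax linear estimator is minimax in $\mathscr D$.*

**Proof.** We may suppose that $M(\delta)<\infty$. Choose a basis $v_1,v_2$ of $R^2$, not necessarily orthogonal, such that $Xv_1,Xv_2$ are orthonormal and $v_1'Bv_2=0$. This is possible because $X'X$ is positive definite and $B$ is symmetric. Extend $Xv_1,Xv_2$ to an orthonormal basis of $R^n$. In these coordinates $X\beta=(\beta_1,\beta_2,0,\dots,0)'$, the matrix $B$ is diagonal, and $A$ is some positive definite matrix.

Let $\mathscr S$ be the set of non-negative definite $2\times2$ matrices $S$ with $\operatorname{tr}(BS)\le\rho$. For $C\in R^{2\times n}$ put

$$G(C,S)=\sigma^2\operatorname{tr}(C'AC)+\operatorname{tr}\{(CX-I_2)'A(CX-I_2)S\}.$$

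The risk of the rule $CY$ at $\beta$ is $G(C,\beta\beta')$, and $\beta\beta'\in\mathscr S$ for $\beta\in\Theta$.

Repeat the averaging in Lemma 1, using only the sign vectors with $s_1=s_2$. They act on $\beta$ as $\pm I_2$, so they preserve $\Theta$ and the loss. The resulting rule $\bar\delta$ satisfies $M(\bar\delta)\le M(\delta)$, and $\bar\delta(sy)=s_1\bar\delta(y)$ whenever $s_1=s_2$.

Fix $S\in\mathscr S$ and put $\beta_\pm=(\sqrt{S_{11}},\pm\sqrt{S_{22}})'$. Both vectors lie in $\Theta$, since $\beta_\pm'B\beta_\pm=\operatorname{tr}(BS)$. As $|S_{12}|\le\sqrt{S_{11}S_{22}}$, the matrix $S$ is a convex combination of $\beta_+\beta_+'$ and $\beta_-\beta_-'$.

The laws (8) for $\beta_+$ and $\beta_-$ are supported on the vertices of the same box. The vectors $(r_1,r_2)$ and $(r_1,-r_2)$ are linearly independent. Hence there is a matrix $C$, with its last $n-2$ columns zero, such that $Cy=\bar\delta(y)$ at the two vertices $y=(r_1,\pm r_2,r_3,\dots,r_n)'$. Each vertex is the image of one of these two under a sign vector with $s_1=s_2$, so the equality holds at all vertices. It follows that $G(C,\beta_\pm\beta_\pm')\le M(\delta)$. Since $G$ is affine in $S$, also $G(C,S)\le M(\delta)$.

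This matrix $C$ depends on $S$, but it always belongs to the compact convex set

$$\mathscr C=\{C:\ \sigma^2\operatorname{tr}(C'AC)\le M(\delta)\}.$$

As $G$ is convex in $C$, Sion's theorem gives

$$\min_{C\in\mathscr C}\sup_{S\in\mathscr S}G(C,S)=\sup_{S\in\mathscr S}\min_{C\in\mathscr C}G(C,S)\le M(\delta).$$

A matrix attaining the minimum on the left defines the required linear estimator. $\square$

For $p=1$, Condition 1 holds automatically. A counterexample would therefore need $p\ge3$, and we leave that case open.

## References

Blaker, H., 2000. Minimax estimation in linear regression under restrictions. J. Statist. Plann. Inference 90, 35–55.

Donoho, D.L., Liu, R.C., MacGibbon, B., 1990. Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1416–1437.

Ferguson, T.S., 1967. Mathematical Statistics: A Decision Theoretic Approach. Academic Press, New York.

Gaffke, N., Heiligers, B., 1989. Bayes, admissible, and minimax linear estimators in linear models with restricted parameter space. Statistics 20, 487–508.

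Hodges, J.L., Lehmann, E.L., 1950. Some problems in minimax point estimation. Ann. Math. Statist. 21, 182–197.

Kuks, J., Olman, W., 1971. Minimax linear estimation of regression coefficients I. Izv. Akad. Nauk Eston. SSR 20, 480–482 (in Russian).

Kuks, J., Olman, W., 1972. Minimax linear estimation of regression coefficients II. Izv. Akad. Nauk Eston. SSR 21, 66–72 (in Russian).

Pilz, J., 1986. Minimax linear regression estimation with symmetric parameter restrictions. J. Statist. Plann. Inference 13, 297–318.

Pinsker, M.S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission 16, 120–133.

Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171–176.

Wilczyński, M., 2007. Minimax estimation in linear regression with ellipsoidal constraints. J. Statist. Plann. Inference 137, 79–86.
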